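# A short accuracy proof for randomized Tucker decomposition: minimal angles and relative error

Claude

*Autonomous unpublished manuscript*

## 1 Accuracy proof for the randomized tensor SVD

We observe $\mathcal D=\mathcal A+\mathcal E\in\mathbb R^{d_1\times d_2\times d_3}$ and want to estimate the nonzero signal
$$\mathcal A=\mathcal C\times_1M^{(1)}\times_2M^{(2)}\times_3M^{(3)}.$$
Each $M^{(i)}\in\mathbb R^{d_i\times r_i}$ has orthonormal columns, and $\mathcal E$ has independent $N(0,\sigma^2)$ entries. Put $n_i=d_1d_2d_3/d_i$, so that the mode-$i$ unfolding $D_{(i)}$ has size $d_i\times n_i$. Throughout, $\|\cdot\|$ is the Frobenius norm.

**Algorithm 1** Randomized tensor SVD

1. For $i=1,2,3$, draw a standard Gaussian matrix $\Omega^{(i)}\in\mathbb R^{n_i\times r_i}$, independent of $\mathcal E$.
2. Take the columns of $\hat M^{(i)}$ to be an orthonormal basis of the range of $D_{(i)}\Omega^{(i)}$.
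3. Set $\hat{\mathcal C}=\mathcal D\times_1\hat M^{(1)T}\times_2\hat M^{(2)T}\times_3\hat M^{(3)T}$.
4. Return $\hat{\mathcal A}=\hat{\mathcal C}\times_1\hat M^{(1)}\times_2\hat M^{(2)}\times_3\hat M^{(3)}$.

Under the signal condition $(H_i)$ below, Lee [1, Theorem 3] asserts that the minimal angles between $M^{(i)}$ and $\hat M^{(i)}$ tend to zero and that $\|\mathcal A-\hat{\mathcal A}\|\to0$, both in probability. **The second assertion is false without a normalization** (Section 2.1). Lee deduces it from a bound of the form $6\epsilon\|\mathcal A\|$, so we read it as $\|\mathcal A-\hat{\mathcal A}\|/\|\mathcal A\|\to0$. This gives the printed assertion whenever $\|\mathcal A\|$ is bounded.

With this correction, we prove the whole theorem under its original hypothesis, with no restriction on the ranks. The proof rests on one estimate for a Gaussian vector and on the fact that $r+1$ vectors in an $r$-dimensional space are linearly dependent.

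We begin with the standard passage from matrices to tensors. Let $P_i=\hat M^{(i)}\hat M^{(i)T}$.

**Theorem 1.** *The output of Algorithm 1 satisfies*
$$\|\mathcal A-\hat{\mathcal A}\|\le\|\mathcal E\|+\sum_{i=1}^3\|(I-P_i)D_{(i)}\|.$$

*Proof.* Let $P_i$ act on tensors along mode $i$, so that $\hat{\mathcal A}=P_1P_2P_3\mathcal D$. Each $P_i$ is a contraction, and
$$\mathcal A-\hat{\mathcal A}=-\mathcal E+(I-P_1)\mathcal D+P_1(I-P_2)\mathcal D+P_1P_2(I-P_3)\mathcal D.\qquad\square$$

The main theorem uses the angle of [1, Definition 1] and a notation for bounds in probability.

**Definition 1.** *The minimal angle $\Theta(M,\hat M)\in[0,\pi/2]$ is the smallest angle between a nonzero vector in the range of $M$ and one in the range of $\hat M$. Thus $\sin\Theta$ is the least distance from a unit vector in the first range to the second range.*

**Definition 2.** *For nonnegative random variables, $X\lesssim Y$ means that $\mathbb P(X>tY)\to0$ as $t\to\infty$, uniformly in the dimensions and all other parameters.*

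By the union bound, such relations can be chained, added and multiplied without any independence assumption.

Limits below are taken along any sequence of problems, for example one with $d_1,d_2,d_3\to\infty$. The ranks, the signal and $\sigma$ may all vary, and $a\gg b$ means $b/a\to0$. As in the proof in [1], $s_{\min}(C_{(i)})$ is the $r_i$-th singular value of $C_{(i)}$.

**Theorem 2.** *Let $\eta=\sigma\sqrt{d_1d_2d_3}$ and $r_*=\max_i r_i$. Algorithm 1 satisfies*
$$\sin\Theta(M^{(i)},\hat M^{(i)})\lesssim\frac{\eta}{\|\mathcal A\|},\qquad\|\mathcal A-\hat{\mathcal A}\|\lesssim\sqrt{r_*}\,\eta.\tag{1}$$
*In particular, consider the condition*
$$s_{\min}(C_{(i)})\gg\sigma\sqrt{\max(d_i,n_i)\,n_i/r_i}.\tag{$H_i$}$$

*(a) If $(H_i)$ holds for a mode $i$, then $\cos\Theta(M^{(i)},\hat M^{(i)})\to1$ in probability.*

*(b) If $(H_i)$ holds for all three modes, then $\|\mathcal A-\hat{\mathcal A}\|/\|\mathcal A\|\to0$ in probability. If also $\|\mathcal A\|$ is bounded, then $\|\mathcal A-\hat{\mathcal A}\|\to0$ in probability.*

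*Proof.* We use Lemmas 1 and 2, proved immediately below. Since $\mathbb E\|\mathcal E\|^2=\eta^2$, Markov's inequality gives $\|\mathcal E\|\lesssim\eta$.

Let $\omega$ be the first column of $\Omega^{(i)}$. Then $A_{(i)}\omega$ is in the range of $M^{(i)}$, and $A_{(i)}\omega+E_{(i)}\omega$ is in the range of $\hat M^{(i)}$. By Lemma 1,
$$\sin\Theta(M^{(i)},\hat M^{(i)})\le\frac{\|E_{(i)}\omega\|}{\|A_{(i)}\omega\|}\lesssim\frac{\|\mathcal E\|}{\|\mathcal A\|}.$$
Lemma 2 gives $\|(I-P_i)D_{(i)}\|\lesssim\sqrt{r_i}\,\|\mathcal E\|$. Together with Theorem 1, this proves (1).

Since $\|\mathcal A\|=\|\mathcal C\|\ge\sqrt{r_i}\,s_{\min}(C_{(i)})$, condition $(H_i)$ implies
$$\|\mathcal A\|\gg\max(\eta,\sigma n_i).$$
This proves (a). For (b), label the modes so that $d_1\ge d_2\ge d_3$. Then $r_*d_3\le d_1d_2$, and therefore
$$\sqrt{r_*}\,\eta\le\sigma d_1d_2=\sigma n_3\ll\|\mathcal A\|.\qquad\square$$

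**Lemma 1.** *If $\omega$ is a standard Gaussian vector independent of a matrix $B$, then*
$$\|B\omega\|\lesssim\|B\|\lesssim\|B\omega\|.$$

*Proof.* Condition on $B$, which we may assume is nonzero. By the singular value decomposition,
$$Q=\|B\omega\|^2/\|B\|^2=\sum_jw_jg_j^2,$$
where $g_j\sim N(0,1)$, $w_j\ge0$ and $\sum_jw_j=1$. Hence $\mathbb EQ=1$. Convexity of $u\mapsto u^{-1/4}$ gives $\mathbb EQ^{-1/4}\le\mathbb E|g_1|^{-1/2}<\infty$. Apply Markov's inequality to $Q$ and to $Q^{-1/4}$. $\square$

**Lemma 2.** *Let $A\in\mathbb R^{d\times n}$ be a fixed matrix of rank at most $r$, where $r\ge1$, and let $D=A+E$. Let $\Omega\in\mathbb R^{n\times r}$ be standard Gaussian and independent of $E$. The orthogonal projector $P$ onto the range of $D\Omega$ satisfies*
$$\|(I-P)D\|\lesssim\sqrt r\,\|E\|.$$

*Proof.* Put $R=(I-P)D$. Add an independent standard Gaussian column $\omega$ to form $W=(\omega,\Omega)$. The $r+1$ columns of $AW$ are linearly dependent, so we may draw $x=(x_0,\dots,x_r)^T$ uniformly from the unit vectors in $\ker(AW)$. Since $R\Omega=0$ and $AWx=0$,
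$$x_0R\omega=RWx=(I-P)EWx.\tag{2}$$

The law of $W$ is invariant under right multiplication by orthogonal matrices, so $x$ is uniform on the unit sphere. It thus has the law of $g/\|g\|$ with $g\sim N(0,I_{r+1})$. Since $\|g\|/|g_0|\lesssim\sqrt r$, we have $1/|x_0|\lesssim\sqrt r$.

Let $\Pi$ be the orthogonal projector onto $\ker A$. The Gaussian matrices $AW$ and $\Pi W$ are independent, and $x$ was drawn using only $AW$. Hence $Wx=\Pi Wx$ has the law of $\Pi\omega$ and is independent of $E$. Lemma 1 gives $\|EWx\|\lesssim\|E\Pi\|\le\|E\|$.

Finally, $\omega$ is independent of $R$. By Lemma 1 and (2),
$$\|R\|\lesssim\|R\omega\|\le\frac{\|EWx\|}{|x_0|}\lesssim\sqrt r\,\|E\|.\qquad\square$$

This completes the proof of the main theorem. For bounded ranks, it also controls the spectral norm $\|\cdot\|_{\rm op}$ and the largest principal angle, given by $\sin\Theta^{(i)}_{\max}=\|(I-P_i)M^{(i)}\|_{\rm op}$.

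**Corollary 1.** *Suppose that the ranks are bounded and $(H_i)$ holds for all three modes. Then, for each $i$, both $\Theta^{(i)}_{\max}$ and $\|A_{(i)}-\hat A_{(i)}\|_{\rm op}/\|A_{(i)}\|_{\rm op}$ tend to zero in probability.*

*Proof.* Since $(I-P_i)\hat A_{(i)}=0$,
$$s_{\min}(C_{(i)})\sin\Theta^{(i)}_{\max}\le\|(I-P_i)A_{(i)}\|_{\rm op}\le\|A_{(i)}-\hat A_{(i)}\|_{\rm op}\le\|\mathcal A-\hat{\mathcal A}\|.\tag{3}$$
For bounded ranks, the right side is $\lesssim\eta$ by (1), while $\|A_{(i)}\|_{\rm op}\ge s_{\min}(C_{(i)})\gg\eta$. $\square$

The rank-one matrix result [1, Corollary 1] is Theorem 2(a) with $i=1$, $d_3=1$ and $r_1=r_2=r_3=1$.

## 2 Counterexamples to stronger statements

These examples explain the form of Theorem 2 and play no part in its proof. Both take $d_1=d_2=d_3=d$ and $\sigma=1$. Both use (3), which holds for all ranks. We write $o_P(1)$ for a term tending to zero in probability.

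### 2.1 Absolute error.

Let $r_i=1$ and $\mathcal A=d^3\,e_1\otimes e_1\otimes e_1$. Condition $(H_i)$ reads $d^3\gg d^2$, so it holds. The first sketch is
$$y=D_{(1)}\omega=d^3\omega_1e_1+\|\omega\|z,\qquad z=E_{(1)}\omega/\|\omega\|\sim N(0,I_d).$$
By the law of large numbers, the component $y_\perp$ orthogonal to $e_1$ has norm $(1+o_P(1))d^{3/2}$. Also $\|y\|\lesssim d^3$. Thus (3) gives
$$\|\mathcal A-\hat{\mathcal A}\|\ge\|A_{(1)}-\hat A_{(1)}\|_{\rm op}\ge d^3\frac{\|y_\perp\|}{\|y\|}\to\infty$$
in probability. The hypothesis of [1] therefore does not imply that the unnormalized error tends to zero.

### 2.2 Largest angle and spectral norm for growing ranks.

Let $d=2r$, $r_i=r$ and $\mathcal A=d^{7/4}\sum_{j\le r}e_j\otimes e_j\otimes e_j$. Condition $(H_i)$ holds because $d^{7/4}\gg d^{3/2}$. Write $A_{(1)}=d^{7/4}M^{(1)}V^T$, where $V$ has orthonormal columns. Put $\Omega=\Omega^{(1)}$ and $G=V^T\Omega$.

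Edelman [8] proved that $r\,s_{\min}(G)^2$ converges in distribution for an $r\times r$ standard Gaussian matrix $G$. We can therefore choose a unit vector $x$, depending only on $G$, with $\|A_{(1)}\Omega x\|\lesssim d^{5/4}$.

On the other hand, $E_{(1)}\Omega x=\|\Omega x\|z$ with $z\sim N(0,I_d)$, and
$$\|\Omega x\|^2\ge\|(I-VV^T)\Omega x\|^2\sim\chi^2_{d^2-r}.$$
So the noise term has norm at least $(1-o_P(1))d^{3/2}$ and dominates the signal term. The angle between $z$ and the range of $M^{(1)}$ tends to $\pi/4$ in probability, and hence so does that of $D_{(1)}\Omega x$.

The ranges of $M^{(1)}$ and $\hat M^{(1)}$ both have dimension $r$ almost surely. By (3),
$$\frac{\|A_{(1)}-\hat A_{(1)}\|_{\rm op}}{\|A_{(1)}\|_{\rm op}}\ge\sin\Theta^{(1)}_{\max}\ge\frac1{\sqrt2}-o_P(1).$$
Thus Corollary 1 needs some restriction on the ranks, although Theorem 2 needs none.

## 3 Some comments on earlier work

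1. **The original argument.** Comparing signal and noise along one sketched vector, as in part (a), is Lee's idea [1]. That proof uses a Gaussian spectral norm bound and a chi-square Chernoff bound, both of which Lemma 1 replaces. It then passes from angles to tensors through two perturbation theorems. This step has a gap for ranks above one: the planes $\operatorname{span}(e_1,e_2)$ and $\operatorname{span}(e_1,e_3)$ have minimal angle zero and violate [1, Lemma 2]. Our proof of (b) does not use angles.

2. **The usual analysis of sketches.** Halko, Martinsson and Tropp [2, Theorem 9.1] bound the matrix error through the pseudoinverse of a block of the test matrix. Minster, Saibaba and Kilmer [3, Theorem 3.1] give the resulting type of bound for Tucker decompositions, with at least two extra test vectors per mode. Algorithm 1 has none. For matrices, Tropp and Webber [5] bound the mean square error without oversampling, and Wang and Townsend [6] find the exact law of the largest angle.

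3. **What is simpler here.** The inequality in Lemma 2 is not claimed as new. It also follows from [2, Theorem 9.1] and the known estimate $\|G^{-1}\|\lesssim\sqrt r$ for a square Gaussian matrix. The linear dependence (2) replaces both results, so Theorem 2 needs no matrix inverse, perturbation theorem or estimate of random singular values. The other ingredient is that the hypothesis for the shortest mode absorbs the factor $\sqrt{r_*}$ in every mode.

4. **Borrowed tools.** Theorem 1 is the usual telescoping argument for the higher-order SVD; compare [3, Lemma 2.1]. Lemma 1 is a standard fact. Measuring a residual with an unused Gaussian vector is familiar from error estimation [2, 7]. The closest precedent I know for its use in Lemma 2 is the proof by Sankar, Spielman and Teng [4, Theorem 3.3], which tests the inverse of a Gaussian matrix on an auxiliary random vector.
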